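\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\aud}{\mathrm{aud}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{Exact distributed filtering of clock skews\\ with quadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ clocks and a reference in the model of Freris, Borkar and Kumar. The logarithms of the skews are governed by independent Ornstein--Uhlenbeck processes, whose differences are measured asynchronously over links, at known times and in Gaussian noise. The optimal filter for this model is centralized, and the distributed filter proposed with it is suboptimal.

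We show that the optimal filter has an \emph{exact distributed} form, provided that the two endpoints of a measurement exchange data in both directions. Only these two nodes act, and each node stores $2n^2+4n$ real numbers. On every graph and for every schedule, unknown in advance, each node obtains the exact conditional mean and covariance of the network state given all measurements that could have reached it. No protocol using the same exchanges is more accurate at any node or time.

The order $n^2$ is optimal among deterministic continuous protocols on every graph whose non-reference nodes are connected, even if each node estimates only its own clock. For slotted schedules with bounded data, numerical accuracy $\delta$ can be sustained forever with a finite number of bits. For fixed clock and link parameters, the required number is $\Theta(n^2\log(1/\delta))$ on those graphs as $\delta\to0$. With one-way packets, no continuous protocol of bounded dimension is exact, even for three nodes.
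\end{abstract}

\section{Introduction}

The oscillators in a sensor network drift, so their speeds, or \emph{skews}, must be tracked for as long as the network operates. A pair of neighbors can measure only its relative skew. Each such measurement correlates the errors of two nodes, and after some time a measurement on one link is informative about every clock. A Kalman filter exploits these correlations, but it does so by revising all estimates at once.

Freris, Borkar and Kumar~\cite{FBK} introduced a stochastic clock model and derived the optimal network-wide filter for it~\cite[Theorem 9]{FBK}. They observed that its covariance matrix fills in, and concluded that optimal estimation is inherently centralized. Their protocol therefore uses a suboptimal gain, supported on the two measuring nodes. In this paper we show that the obstruction comes from the choice of coordinates. In other coordinates, the same filter is updated by the two measuring nodes alone.

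\subsection{Problem setup}

Neighbors meet in an arbitrary order. At a meeting they take a measurement and exchange data, and no other node is notified. A node may stay silent for any length of time, and the network may split into groups that later reunite.

The best that a node can do is to condition on all measurements from which a chain of meetings leads to it. It could do so by storing and forwarding every measurement, at a cost that grows without bound. Forwarding estimates instead raises the problem of double counting: two nodes share part of their past, and neither knows beforehand which part. We ask whether the optimum can be attained with bounded memory, and how much memory it takes.

\subsection{Main Results}

We keep the statistical hypotheses of~\cite[Theorem 9]{FBK}. In particular, measurements are linear with white Gaussian noise, and their times are known.

First, we give a protocol that attains the optimum exactly, for every graph and every schedule of two-way exchanges, with $2n^2+4n$ real numbers per node (Theorem~\ref{main}). This is the order of memory that the centralized filter needs for its covariance. A node that has heard, directly or indirectly, of all measurements holds precisely the centralized estimate. The error variance of the distributed filter of~\cite{FBK} can exceed ours by an arbitrarily large factor (Remark~\ref{gap}).

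Second, we treat rounding. For slotted schedules with bounded data, accuracy $\delta$ is maintained over an infinite horizon with $O(n^2\min\{\gamma,n\}\log(\Lambda/\delta))$ bits per node (Theorem~\ref{bits}). Here $\gamma$ depends only on clock and link parameters, and $\Lambda$ bounds the sizes of the parameters, including $n$.

Third, we prove lower bounds for deterministic protocols. On every graph with $n\ge3$ whose non-reference nodes are connected, some node needs at least $n^2/18$ real numbers if the protocol is exact and continuous. For accuracy $\delta\to0$ it needs $(n^2/18)\log_2(1/\delta)-O(1)$ bits (Theorem~\ref{lower}). The assumption of two-way exchanges cannot be dropped (Proposition~\ref{oneway}).

\section{Related Literature}

For clocks with constant parameters, distributed iterations converge to the optimal estimate; see Cohen and Shimkin~\cite{CS} and Du and Wu~\cite{DW}. With drifting skews the target moves during the iteration, and one is led to distributed Kalman filtering. The gossip filter of Kar and Moura~\cite{KM} is asynchronous, but nodes swap estimates and do not fuse them. Channel filters~\cite{GD} remove common information in tree networks.

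The closest work is on cooperative localization, which also has independent agents coupled by relative measurements. Roumeliotis and Bekey~\cite{RB} and Kia, Rounds and Mart\'{\i}nez~\cite{KRM} factor the cross-covariances so that prediction is local. Their filters are exact, but each measurement update requires all-to-all communication or a network-wide broadcast. Leung, Barfoot and Liu~\cite{LBL} obtain centralized-equivalent estimates under sporadic communication by storing and relaying past measurements, so their memory depends on the schedule. Luft et al.~\cite{Luft} use only pairwise communication and store no measurements, but approximate the correlations. Recently, De Carli, Bastianello and Dimarogonas~\cite{DBD} obtained a stable distributed observer by replacing the process noise with a forgetting factor. To our knowledge, no earlier filter combines exactness, pairwise communication and schedule-independent memory on general graphs. Optimality relative to what a node can know, and its memory cost, were studied for worst-case clock drift by Ostrovsky and Patt-Shamir~\cite{OP}.

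Several of our tools are classical. Writing the solution of a Riccati equation as a ratio of two linearly evolving matrices is standard~\cite{KB,Reid}. Our observation is that the rows of these matrices depend only on the causal past of individual nodes, so that rows of different ages can be combined. The causal order is Lamport's~\cite{Lamport}, and our counters are vector and matrix clocks~\cite{Mattern,WB}. One of the two finite-precision implementations adapts the zones that Genest and Muscholl~\cite{GM} used to construct asynchronous automata. The lower bound combines dimension counting, in the spirit of Abelson~\cite{Abelson}, with a standard argument on symplectic transvections~\cite{Artin}.

\section{Clock and measurement model}\label{model}

The network is an undirected graph on the nodes $0,1,\dots,n$. Node $0$ is the reference, and $X_0\equiv0$. As in~\cite{FBK}, the state $X=(X_1,\dots,X_n)^T$ obeys
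\begin{equation}
dX_i=-\alpha X_i\,dt+\ep_i\,dW_i,\qquad X_i(0)=0,
\end{equation}
with $\alpha,\ep_i>0$ and independent Brownian motions $W_i$. Put
\[
s_i(\Delta):=\frac{\ep_i^2}{2\alpha}(1-e^{-2\alpha\Delta}),\qquad S(\Delta):=\diag(s_1(\Delta),\dots,s_n(\Delta)).
\]
Then $X(t+\Delta)$ equals $e^{-\alpha\Delta}X(t)$ plus an independent $\mathcal N(0,S(\Delta))$ vector. The skew of clock $i$ is $a_i(t)=\exp(X_i(t)-s_i(t)/2)$.

The $k$-th \emph{exchange} takes place at time $t_k$ on a link with endpoints $i_k,j_k$. It yields
\begin{equation}
y_k=M_k^TX(t_k)+\nu_k,\qquad M_k:=e_{j_k}-e_{i_k},
\end{equation}
where $e_1,\dots,e_n$ are the unit vectors and $e_0:=0$. The noises $\nu_k\sim\mathcal N(0,1/w_k)$ are independent of each other and of $X$. We call $w_k$ the \emph{weight}. We also allow exchanges without a measurement, for which $w_k=y_k=0$.

The times are nondecreasing, with finitely many in each bounded interval. The \emph{schedule} $(t_k,i_k,j_k,w_k)_{k\ge1}$ is otherwise arbitrary and is not known in advance. We take it to be deterministic. A random schedule that is independent of the clocks and the standardized noises is covered by conditioning.

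\begin{defn}[Protocol]
Each node has a state. At exchange $k$, both endpoints learn $(t_k,i_k,j_k,w_k,y_k)$ and each other's state, and compute new states. The other nodes learn nothing. At any time a node may compute on its own state and produce an output. All computations are deterministic and may use $n$, the model parameters and the current time. By \emph{memory} we mean the size of the state retained between exchanges.
\end{defn}

\begin{defn}[View]
Write $k\preceq k'$ if there is a chain $k=k_0<\dots<k_r=k'$, $r\ge0$, in which consecutive exchanges share an endpoint. A set $C$ of exchanges is \emph{closed} if $k\preceq k'\in C$ implies $k\in C$. The \emph{view} $C_i(t)$ is the smallest closed set containing the exchanges of node $i$ up to time $t$.
\end{defn}

At exchange $k$, the view of each endpoint becomes the union of the two previous views and $\{k\}$. For a set $C$ of exchanges up to time $t$, let $\hat X^C(t)$ and $P^C(t)$ be the mean and covariance of $X(t)$ given $\{y_k\}_{k\in C}$. When $C$ contains all exchanges up to $t$, we write $\hat X(t)$ and $P(t)$. These are the outputs of the centralized filter of~\cite[Theorem 9]{FBK}. Between symmetric matrices, $\preceq$ denotes the semidefinite order.

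\section{Network clock synchronization}\label{network}

\subsection{A local form of the optimal filter}

Let $F=[U\ \ u]$ and $G=[V\ \ v]$, where $U,V$ are $d\times d$ and $u,v\in\R^d$. We say that $(F,G)$ \emph{represents} the law $\mathcal N(\hat x,P)$ if $V$ is invertible and $F=PG+[0\ \ \hat x]$. In that case
\begin{equation}\label{readout}
P=UV^{-1},\qquad \hat x=u-UV^{-1}v.
\end{equation}
The following is the classical linearization of the Riccati recursion, with the mean included.

\begin{lem}[Fraction form]\label{fraction}
Let $(F,G)$ represent the law of $x$.
\begin{enumerate}
\item If $A$ is invertible, the law of $Ax$ plus an independent $\mathcal N(0,S)$ vector is represented by $G'=A^{-T}G$ and $F'=AF+SG'$.
\item The law of $x$ given a measurement $y=M^Tx+\nu$ of weight $w\ge0$ is represented by $F'=F$ and $G'=G+wM(M^TF-[0\ \ y])$.
\end{enumerate}
\end{lem}

\begin{proof}
In the first case $F'=(APA^T+S)G'+[0\ \ A\hat x]$, and $V'=A^{-T}V$ is invertible. In the second case put $Q:=I+wMM^TP$, whose determinant is $1+wM^TPM>0$. The Kalman update is $P'=PQ^{-1}$ and $\hat x'=\hat x+wP'M(y-M^T\hat x)$. Substituting for $F$ gives
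\[
G'=QG-[0\ \ wM(y-M^T\hat x)].
\]
Hence $V'=QV$ is invertible, and $P'G'=PG-[0\ \ \hat x'-\hat x]=F-[0\ \ \hat x']$.
\end{proof}

For the clock model we start from $F=0$, $G=[I\ \ 0]$. Denote the $l$-th rows by $F_l,G_l$, and set $F_0:=0$. The passage of time $\Delta$ acts on each pair of rows separately:
\begin{equation}\label{drift}
\begin{pmatrix}F_l\\G_l\end{pmatrix}\leftarrow
\begin{pmatrix}e^{-\alpha\Delta}&\ep_l^2\alpha^{-1}\sinh(\alpha\Delta)\\0&e^{\alpha\Delta}\end{pmatrix}
\begin{pmatrix}F_l\\G_l\end{pmatrix}.
\end{equation}
These maps form a one-parameter group in $\Delta$. A measurement $y$ of weight $w$ on the link $(i,j)$ acts by
\begin{equation}\label{correct}
b:=w(F_j-F_i-[0\ \ y]),\qquad G_j\leftarrow G_j+b,\qquad G_i\leftarrow G_i-b,
\end{equation}
where an assignment to $G_0$ is omitted. It reads and writes only the rows of the two endpoints.

\subsection{The protocol}

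Every node, including the reference, keeps a table with one \emph{record} for each $l=1,\dots,n$. A record consists of a counter, a time-stamp and rows $F_l,G_l$. Initially the counter, the time-stamp and $F_l$ are zero, and $G_l=[e_l^T\ \ 0]$. To \emph{advance} a record to time $t$ means to apply (\ref{drift}) for the time elapsed since its time-stamp, and to set the time-stamp to $t$. At exchange $k$, both endpoints do the following.
\begin{enumerate}
\item \textbf{Merge:} For each $l$, keep whichever of the two records has the larger counter.
\item \textbf{Advance:} Advance the records of the non-reference endpoints to $t_k$, and increase their counters by one.
\item \textbf{Correct:} Apply (\ref{correct}) to these records.
\end{enumerate}
To produce an estimate at time $t$, a node advances a copy of all its records to $t$, stacks the rows, and evaluates (\ref{readout}).

\begin{thm}[Exact distributed state estimation]\label{main}
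In the model of Section~\ref{model}, the protocol stores $2n^2+4n$ real numbers per node. For every graph, schedule, node $i$ and time $t$, the following hold with $C:=C_i(t)$.
\begin{enumerate}
\item The output of node $i$ is well defined and equals $(\hat X^C(t),P^C(t))$.
\item The estimate $\tilde X$ produced at node $i$ and time $t$ by any protocol satisfies
\[
\E[(X(t)-\tilde X)(X(t)-\tilde X)^T]\succeq P^C(t).
\]
\item We have $P^C(t)\preceq\diag(\ep_l^2/2\alpha)$. If $C$ contains all exchanges up to time $t-\tau$, where $0\le\tau\le t$, then
\[
P(t)\preceq P^C(t)\preceq e^{-2\alpha\tau}P(t-\tau)+S(\tau).
\]
\item The records that nodes $1,\dots,n$ hold for themselves, advanced to $t$ and stacked, represent the centralized posterior $\mathcal N(\hat X(t),P(t))$.
\end{enumerate}
\end{thm}

\begin{proof}
For a closed set $C$, define \emph{run $C$} to be the recursion (\ref{drift}), (\ref{correct}) on a single pair $(F,G)$, with the exchanges outside $C$ skipped. The \emph{full run} skips nothing. By Lemma~\ref{fraction}, run $C$ at time $t$ represents $\mathcal N(\hat X^C(t),P^C(t))$.

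We claim that, just after any $k\in C$, the rows of its endpoints are the same in run $C$ as in the full run. Use induction on $k$, and let $l\ne0$ be an endpoint. As $C$ is closed, it contains all earlier exchanges of $l$. The rows of $l$ therefore agree in the two runs just after its previous exchange, or at time zero if there is none. From then until exchange $k$ they change only by (\ref{drift}). Since (\ref{correct}) uses only the rows of the endpoints, the claim follows.

Next, the protocol maintains this invariant: the record for $l$ at node $i$ holds the number of exchanges of $l$ in the view of $i$, the time of the last of them, and the rows of $l$ in the full run just after it. If there is none, it is the initial record. Indeed, the exchanges of $l$ in a closed set form an initial segment of all exchanges of $l$. The merge step thus selects the right record for the union of two views, and records with equal counters are equal. The selected records of the endpoints are those of their own latest exchanges. The other two steps then reproduce the step of the full run.

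Now take $C=C_i(t)$. By the invariant and the claim, the record for $l$ holds the rows of run $C$ just after the last exchange of $l$ in $C$. In run $C$ these rows subsequently change only by (\ref{drift}). The advanced table is therefore the state of run $C$ at time $t$, which proves part 1. The same reasoning for the full run proves part 4.

In any protocol, induction over the exchanges shows that the state of a node depends on the measurement values only through those in its view. Part 2 follows by the orthogonality principle. Finally, a Gaussian conditional covariance decreases when measurements are added. Comparing $C$ with the empty set, with all exchanges up to $t-\tau$, and with all exchanges up to $t$ gives part 3.
\end{proof}

Since the whole conditional law is available, node $i$ also has the minimum mean-square estimate of every skew, namely $\exp(\hat X^C_l(t)+P^C_{ll}(t)/2-s_l(t)/2)$.

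\subsection{Protocol considerations}

\begin{rem}[Comparison with the two-node gain]\label{gap}
The distributed filter of~\cite[Section VII-B]{FBK} corrects only the estimates of the endpoints, with the best gain under that constraint. Let $n=2$, and consider an instant at which both states have prior variance $s$. Take $N$ measurements on $(1,2)$, then $N$ on $(0,1)$, then one on $(1,2)$, all of weight $w$ and all at that instant. Let $N\to\infty$.

For that filter, the first batch leaves $P_{22}\to s/2$. The second does not change $P_{22}$ and makes $P_{11},P_{12}\to0$. The last measurement then gives $P_{22}\to(2/s+w)^{-1}>0$. In our protocol node 2 has all measurements in its view. Adding the sample means of the two batches shows that its error variance is at most $2/(Nw)$. The ratio is unbounded, and by continuity this remains true for distinct, closely spaced times.
\end{rem}

\begin{rem}[Cost]
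The advance and correct steps take $O(n)$ operations. A merge may transfer $O(n^2)$ numbers, which is more than the short packets of~\cite{FBK}. Evaluating (\ref{readout}) takes $O(n^3)$ operations and is needed only when an output is wanted.
\end{rem}

\begin{rem}[Other local models]
The proofs of parts 1, 2 and 4 use only that $A$ and $S$ in Lemma~\ref{fraction} are block diagonal, and that $M$ is supported on the endpoints. They therefore apply to independent vector-valued Gauss--Markov states with invertible transition matrices and linear pairwise measurements. The memory is then quadratic in the total dimension. In particular, the clocks need not share one value of $\alpha$.
\end{rem}

\section{Implementation issues}\label{implementation}

The rows $F_l,G_l$ grow exponentially with time, so Theorem~\ref{main} does not by itself bound the number of bits. We now give such a bound, uniformly in time and without any connectivity condition.

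\begin{ass}[Slotted schedule and bounded data]\label{slotted}
Exchanges and outputs occur at positive multiples of $h$, where $\alpha h\le1$. Each node takes part in at most one exchange per slot. Moreover $w_k\le\bar w$ and $|w_ky_k|\le Y$, for known constants $\bar w>0$ and $Y\ge1$.
\end{ass}

Let $\Lambda\ge2$ be an upper bound on $n$ and $Y$, and on $\alpha,h,\bar w,\ep_1,\dots,\ep_n$ and their reciprocals. Put
\[
\bar\ep:=\max_l\ep_l,\qquad \gamma:=1+\frac{\bar\ep}{\alpha}\sqrt{\frac{\bar w}{h}}.
\]

\begin{thm}[Finite precision]\label{bits}
For every $0<\delta\le1/2$ there is a protocol with
\[
O\big(n^2\min\{\gamma,n\}\log(\Lambda/\delta)\big)
\]
bits of memory per node that has the following property. For all schedules and values satisfying Assumption~\ref{slotted}, every node $i$ outputs $\hat X^{C_i(t)}(t)$ and $P^{C_i(t)}(t)$ in every slot, with error at most $\delta$ in each entry. The implied constant is absolute.
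\end{thm}

\begin{proof}
See Appendix~\ref{app_bits}.
\end{proof}

The proof shows that the optimal filter forgets old measurements at rate at least $\alpha$, on every schedule. It is then enough to run two staggered copies that are restarted periodically. Rounding the protocol of Section~\ref{network} gives the factor $\gamma$. A different representation, with $O(n^3)$ short words, gives the factor $n$. In particular, the memory is at most logarithmic in the packet rate $1/h$. Storing the raw measurements of the same time window has a cost linear in $1/h$, although it can be cheaper at low rates.

\begin{rem}[Gaussian values]
Gaussian data are not bounded, so one clips $z_k:=w_ky_k$ to $[-Y,Y]$. This changes $z_k$ by at most $z_k^2/Y$. Each entry of the conditional mean is linear in the $z_k$, with absolute coefficient sum at most the constant $1/\mu=\Lambda^{O(1)}$ of Appendix~\ref{app_bits}. The root-mean-square effect of clipping is thus at most $\sqrt3(\bar w+\bar w^2\bar\ep^2/\alpha)/(\mu Y)$. Choosing $Y$ to make this at most $\delta$ changes the bound of Theorem~\ref{bits} only by a constant factor.
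\end{rem}

\section{Limits on memory}

One might hope to save memory by asking each node for its own clock only. Call a protocol \emph{$\delta$-accurate} if, for all inputs satisfying Assumption~\ref{slotted}, each node $i\neq0$ outputs the single number $\hat X_i^{C_i(t)}(t)$ within $\delta$ after each of its exchanges. Call it \emph{continuous} if, for fixed links and times, the states are real vectors of fixed dimension that depend continuously on the weights and values. The protocol of Section~\ref{network} is continuous and $0$-accurate.

\begin{thm}[Quadratic memory is necessary]\label{lower}
Let $n\ge3$, and suppose that the nodes $1,\dots,n$ induce a connected subgraph. Put $m:=\lceil(n-1)/3\rceil$ and $d_*:=m(m+1)/2\ge n^2/18$. For any values of the parameters, there is a node $c$ such that:
\begin{enumerate}
\item every continuous $0$-accurate protocol needs at least $d_*$ real numbers at $c$;
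\item every $\delta$-accurate protocol needs at least $d_*\log_2(1/\delta)-b_0$ bits at $c$, where $b_0$ depends on the graph and the parameters but not on $\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

Thus, as $\delta\to0$, the optimal number of bits divided by $\log_2(1/\delta)$ lies asymptotically between $n^2/18$ and $O(\gamma n^2)$, on every such graph.

The protocol of~\cite{FBK} already uses an acknowledgment to update the sender. For exact filtering it is indispensable. Call an exchange \emph{one-way} if the receiver learns the measurement and the state of the sender, while the sender learns nothing, as in a broadcast to unknown listeners.

\begin{prop}[One-way packets]\label{oneway}
Consider the path $0,1,2$ with arbitrary one-way exchanges. Suppose that, in a continuous protocol, node 1 outputs the conditional mean of $X_1$ given all measurements that could have reached it. Then the dimension of the state of node $0$ is unbounded.
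\end{prop}

\begin{proof}
Let node $0$ receive measurements $y=(y_1,\dots,y_N)$ of unit weight from node 1, at times $0<t_1<\dots<t_N$. Put $\bar x(s):=\E[X_1(s)\mid y]$. At a time $t>t_N$, nodes $0$ and $2$ transmit to node 1 without measuring. If node 2 has received nothing, the output is $\bar x(t)$.

Suppose instead that node 2 has received one measurement from node 1, at time $t_r$, with unit weight and value zero. The output is then $\bar x(t)+K_r\bar x(t_r)$, where $K_r$ is a nonzero multiple of $\mathrm{Cov}(X_1(t),X_1(t_r)\mid y)$ and does not depend on $y$. This covariance is positive. Indeed, the conditional precision matrix of $X_1(t_1),\dots,X_1(t_N),X_1(t)$ is positive definite and tridiagonal, with negative entries next to the diagonal.

The state of node $0$ is the same in these $N+1$ executions, and before time $t$ no other state depends on $y$. It therefore determines $(\bar x(t_r))_{r=1}^N=-\Sigma(\Sigma+I)^{-1}y$, where $\Sigma\succ0$ is the covariance of $(X_1(t_r))_r$. So the state is a continuous injective function of $y\in\R^N$. By invariance of domain, its dimension is at least $N$.
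\end{proof}

\section{Conclusion}

With two-way exchanges, the optimal skew filter of~\cite{FBK} can be distributed with no loss beyond the time that information needs to travel. Quadratic memory suffices on every graph, and it is necessary for continuous protocols whenever the non-reference nodes are connected.

Like the centralized theorem, our results concern the linear measurement model with known measurement times. We have not bounded the loss from substituting local clock readings for these times, and we have not treated offsets. It also remains open whether the factor $\min\{\gamma,n\}$ in Theorem~\ref{bits} can be removed.

\appendices
\section{Proof of Theorem \ref{bits}}\label{app_bits}

Put $L:=\log(\Lambda/\delta)$, $\rho:=e^{-\alpha h}$ and
\[
\mu:=\min_l\frac{(1-\rho)^2}{s_l(h)}=\frac{2\alpha\tanh(\alpha h/2)}{\bar\ep^2}.
\]
Then $1/\mu\le\Lambda^{O(1)}$. All implied constants in this appendix are absolute.

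\subsection{Reduction to a finite window}

\begin{lem}[Uniform forgetting]\label{forget}
Let Assumption~\ref{slotted} hold, and let $0<t_0<t$ be multiples of $h$. Let $C$ be a set of exchanges up to time $t$, and let $C'$ consist of those later than $t_0$. Then every entry of $\hat X^C(t)-\hat X^{C'}(t)$ and of $P^C(t)-P^{C'}(t)$ has absolute value at most
\[
Y\mu^{-1}(1+2\bar w/\mu)\,e^{-\alpha(t-t_0)}.
\]
\end{lem}

\begin{proof}
Write $t_0=r_0h$ and $t=r_1h$. Let $x_{l,r}$ stand for $X_l(rh)$, $1\le r\le r_1$, with $x_{l,0}:=0$. Up to a constant, the negative logarithm of the density of these variables given $C$ is
\[
\sum_{l,r}\frac{(x_{l,r}-\rho x_{l,r-1})^2}{2s_l(h)}
+\sum_{k\in C}\Big(\frac{w_k}{2}(M_k^Tx_{\cdot,t_k/h})^2-w_ky_kM_k^Tx_{\cdot,t_k/h}\Big)
=:\tfrac12x^TJ_Cx-g_C^Tx.
\]
The conditional covariance is $J_C^{-1}$ and the conditional mean is $J_C^{-1}g_C$. Each variable occurs in at most one measurement, so $\|g_C\|_\infty\le Y$ and $\|J_C-J_{C'}\|_\infty\le2\bar w$. The off-diagonal entries of $J_C$ are nonpositive and its row sums are at least $\mu$. Consequently $J_C^{-1}$ has nonnegative entries, and
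\begin{equation}\label{Jbounds}
J_C\succeq\mu I,\qquad \|J_C^{-1}\|_\infty\le1/\mu.
\end{equation}
The same holds for $C'$.

Let $\psi_{l,r}:=\min\{1,\rho^{r-r_0}\}$. The Hessian of the first sum maps $\psi$ to a vector that is at least $\mu$ for $r\le r_0$ and zero for $r>r_0$. The Hessian of a measurement term annihilates $\psi$ unless the link contains node $0$, in which case it gives a nonnegative vector. Hence $J_{C'}\psi\ge\mu\mathbf 1_{\{r\le r_0\}}$. For any $f$ supported on $r\le r_0$, it follows that entrywise
\begin{equation}\label{barrier}
|J_{C'}^{-1}f|\le\mu^{-1}\|f\|_\infty\,\psi.
\end{equation}
For $x=J_C^{-1}g_C$ and $x'=J_{C'}^{-1}g_{C'}$ we have
\[
J_{C'}(x-x')=g_C-g_{C'}-(J_C-J_{C'})x.
\]
The right side is supported on $r\le r_0$ and is bounded by $Y(1+2\bar w/\mu)$. Evaluating (\ref{barrier}) at $r=r_1$ proves the bound for the mean. For the covariance, replace both $g_C$ and $g_{C'}$ by the same unit vector and recall that $Y\ge1$.
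\end{proof}

Let $H$ be the least positive multiple of $h$ for which $Y\mu^{-1}(1+2\bar w/\mu)e^{-\alpha H}\le\delta/2$. Then $\alpha H=O(L)$. For $q=0,1,\dots$, the nodes run a \emph{copy} $q$ of the filter. It starts from the prior law, handles the exchanges in $(qH,(q+2)H]$, and is then discarded. At most two copies are alive, and the older one supplies the output. It either started at time zero or is at least $H$ old.

Chains of exchanges go forward in time, so the view of node $i$ within copy $q$ is $\{k\in C_i(t):t_k>qH\}$. By Lemma~\ref{forget}, it suffices to implement one copy with error $\delta/2$. A copy has $2H/h$ slots and at most $N:=(n+1)H/h\le e^{O(L)}$ exchanges. Its counters and relative time-stamps take $O(L)$ bits each. From now on, all notions refer to the exchanges of one copy. We give two implementations, and the theorem follows by choosing the cheaper one.

\subsection{An implementation with $O(n^2\gamma L)$ bits}

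Run the protocol of Section~\ref{network} from $F=[S(qH)\ \ 0]$ and $G=[I\ \ 0]$ at time $qH$. The initial rows are known and need not be stored. After each correct step, round the new rows to multiples of $\eta$. This rounding is deterministic and local, so the claim and the invariant in the proof of Theorem~\ref{main} hold for the rounded runs. The advanced table is thus the state of run $C$, where $C$ is the view, with an error of at most $\eta$ per entry inserted after each slot.

Put $\sigma:=\bar\ep\sqrt{h/\bar w}$ and $\kappa:=\bar\ep\sqrt{h\bar w}$. Give a column $(x,p)$ of $\binom FG$ the norm $\max\{\|x\|_\infty,\sigma\|p\|_\infty\}$. The drift over one slot is
\[
(x,p)\mapsto(\rho x+\rho^{-1}S(h)p,\ \rho^{-1}p).
\]
Since $s_l(h)\le\bar\ep^2h=\kappa\sigma$, this map and its inverse have norm at most $\rho^{-1}(1+\kappa)$. The linear part of the corrections in one slot is $(x,p)\mapsto(x,p+\sum_kw_kM_kM_k^Tx)$, with a sum over disjoint links. This map and its inverse have norm at most $1+2\bar w\sigma=1+2\kappa$.

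One slot thus contributes a factor at most $e^{\alpha h+3\kappa}\le e^{3\alpha\gamma h}$. Any product over consecutive slots of the copy, and its inverse, has norm at most $e^{6\alpha\gamma H}=e^{O(\gamma L)}$. The inhomogeneous terms are at most $Y$ per entry and slot. Hence all exact entries are at most $e^{O(\gamma L)}$, and the accumulated rounding error is at most $e^{O(\gamma L)}\eta$.

Let $\Pi$ be the product of the linear maps up to time $t$. In the exact run $\binom UV=\Pi\binom{S(qH)}{I}$, so $V^{-1}$ is the lower block of $\Pi^{-1}\binom{P^C(t)}{I}$. The entries of $P^C(t)$ are at most $\bar\ep^2/2\alpha$, which gives $\|V^{-1}\|_\infty\le e^{O(\gamma L)}$. Take $\eta=2^{-\lceil b\gamma L\rceil}$ with a large absolute constant $b$. Then the perturbed $V$ is invertible, and (\ref{readout}) has error at most $\delta/2$. Each of the $O(n^2)$ stored entries takes $O(\gamma L)$ bits.

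\subsection{An implementation with $O(n^3L)$ bits}

For $k$ in a closed set $C$, let the \emph{audience} $\aud_C(k)$ be the set of endpoints of the exchanges $k'\in C$ with $k\preceq k'$. A \emph{zone} of $C$ is a class of exchanges with the same audience, cf.~\cite{GM}.

\begin{lem}[Zones]\label{zones}
\begin{enumerate}
\item The exchanges of a given node meet at most $n$ zones of $C$. They meet each in an \emph{interval}, that is, in consecutive exchanges of that node.
\item If $C\subseteq C'$ are closed, each zone of $C$ lies in one zone of $C'$.
\item If $C_i,C_j$ are two views just before an exchange, then $C_i\setminus C_j$ is a union of zones of $C_i$.
\end{enumerate}
\end{lem}

\begin{proof}
Along the exchanges of a node, the audiences form a decreasing chain of sets with between $2$ and $n+1$ elements. This gives part 1.

For part 2, add the elements of $C'\setminus C$ in increasing order. Every intermediate set is closed. When $k'$ is added, an exchange $k$ already present satisfies $k\preceq k'$ exactly when its audience contains an endpoint of $k'$. In that case both endpoints join the audience, and otherwise it is unchanged. Equal audiences therefore stay equal.

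For part 3, let $C'$ consist of all exchanges so far. Then $k\in C_j$ exactly when $j\in\aud_{C'}(k)$. By part 2, this condition is constant on each zone of $C_i$.
\end{proof}

\emph{Bookkeeping.} For each $l=0,\dots,n$, a node stores the time of the last exchange of $l$ in its view. It also stores how many exchanges of each node were in the view of $l$ just after that exchange. These data are merged by the larger-counter rule, after which the entries of the two endpoints are renewed. The $r$-th exchange of node $l'$ has $l$ in its audience exactly when $r$ is at most the count of $l'$ stored for $l$. Membership in a view is tested in the same way. Each zone is stored with the first and last serial numbers of its intervals. All this takes $O(n^2L)$ bits.

\emph{Summaries.} For each exchange $k$ and each endpoint $l\ne0$, introduce a variable $x_{l,k}$ for $X_l(t_k)$, and put $x_{0,k}:=0$. Let $x^-_{l,k}$ be the variable of $l$ at its previous exchange, and let $\Delta_{l,k}\ge h$ be the time since then. If there is none, put $x^-_{l,k}:=0$ and $\Delta_{l,k}:=t_k$. Define
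\[
\phi_k:=\frac{w_k}{2}(x_{j_k,k}-x_{i_k,k})^2-w_ky_k(x_{j_k,k}-x_{i_k,k})
+\sum_{l\in\{i_k,j_k\}\setminus\{0\}}\frac{(x_{l,k}-e^{-\alpha\Delta_{l,k}}x^-_{l,k})^2}{2s_l(\Delta_{l,k})}.
\]
For closed $C$, the sum $\sum_{k\in C}\phi_k$ is the negative log-density of its variables given $C$, up to a constant. Its coefficients are at most $e^{O(L)}$. The inverse of its Hessian is a principal submatrix of $J_C^{-1}$, so by (\ref{Jbounds}) the Hessian is at least $\mu I$.

Each interval of a node $l\ne0$ in a zone $Z$ gives at most two \emph{boundary} variables: $x^-_{l,k}$ for its first exchange, and $x_{l,k}$ for its last. The other variables of $\sum_{k\in Z}\phi_k$ are \emph{interior}. They occur in no $\phi_k$ with $k\notin Z$, including future ones. For each zone of its view, a node stores a quadratic polynomial $\Phi_Z$ in the boundary variables. Without rounding, it would be the minimum of $\sum_{k\in Z}\phi_k$ over the interior variables. Additive constants are dropped throughout.

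\emph{Update.} Consider exchange $k$, with $i=i_k$ and $j=j_k$. By part 3 of Lemma~\ref{zones}, the following pieces partition the new view: the zones of $C_j$, the zones of $C_i$ outside $C_j$, and $\{k\}$. By part 2, each new zone is a union of pieces, and the bookkeeping identifies them. The summary of $\{k\}$ is $\phi_k$, with coefficients rounded to multiples of $\eta$. For each new zone made of two or more pieces, add their summaries, minimize over the variables that have become interior, and round. The other summaries are kept.

\emph{Error.} We claim that every summary has the form
\begin{equation}\label{backward}
\Phi_Z=\min_{\text{interior}}\Big(\sum_{k\in Z}\phi_k+\pi_Z\Big),
\end{equation}
where $\pi_Z$ is a sum of at most $2|Z|-1$ rounding errors. Each of these is a quadratic polynomial in the variables of $Z$, with $O(n^2)$ coefficients of size at most $\eta$.

This holds for a singleton. When $r\ge2$ pieces are joined, their minimizations combine, because an interior variable of one piece occurs in no other. The new rounding error involves only boundary variables and can be moved inside the minimum. The number of errors is at most $2|Z|-r+1\le2|Z|-1$. The minima exist when $\eta$ is small enough. Indeed, the unperturbed Hessian in the interior variables is a principal block of the Hessian for the view, hence at least $\mu I$. The perturbation has norm $O(Nn^2\eta)$, which we make at most $\mu/2$. This proves (\ref{backward}). By the Schur complement formula, it also bounds all stored coefficients by $e^{O(L)}$.

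\emph{Output.} The node computes the minimizer and the inverse Hessian of $\sum_Z\Phi_Z$. By (\ref{backward}), these are the boundary components of the minimizer and inverse Hessian of $\sum_{k\in C}\phi_k+\sum_Z\pi_Z$. The total perturbation is $O(Nn^2\eta)$, and the perturbed Hessian is at least $\mu I/2$. They therefore differ from the conditional mean and covariance by at most $e^{O(L)}\eta$.

The latest variable of each node is a boundary variable. The node predicts these variables to time $t$, which does not increase the error. This prediction is exact, since the later Brownian increments are independent of those variables and of the measurements in $C$. A clock with no exchange in $C$ keeps its independent prior.

Take $\eta=2^{-\lceil bL\rceil}$ with a large absolute constant $b$. The error is then at most $\delta/2$, and each coefficient takes $O(L)$ bits. Let $r_Z\le n$ be the number of intervals of non-reference nodes in $Z$. By Lemma~\ref{zones}, $\sum_Zr_Z\le n^2$. The number of coefficients is thus $O(\sum_Zr_Z^2)=O(n^3)$.\hfill$\blacksquare$

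\section{Proof of Theorem \ref{lower}}\label{app_lower}

We split the network at a node $c$. We then show that measurements on one side can vary the covariance of the other side in $d_*$ independent directions, and that $c$ must remember all of them.

\subsection{Two subtrees}

Take a spanning tree on $\{1,\dots,n\}$ and a centroid $c$ of it. Each branch at $c$ has at most $\lfloor n/2\rfloor\le2(n-1)/3$ links. Choose one branch with at least $(n-1)/3$ links if there is one, and otherwise collect branches until this number is first reached. The remaining branches also have at least $(n-1)/3$ links. After pruning leaves, we obtain subtrees $T_1,T_2$ with $m$ links each, whose only common node is $c$. Let $T:=T_1\cup T_2$.

Let $B$ be the $n\times2m$ incidence matrix of $T$, and put $z:=B^TX$ and $\Gamma:=B^T\diag(\ep_l^2)B$. The columns of $B$ are independent, so $\Gamma\succ0$. Also $\Gamma_{fg}\ne0$ whenever the links $f,g$ are equal or adjacent. The process $z$ is Ornstein--Uhlenbeck with drift $-\alpha z$ and diffusion matrix $\Gamma$. A measurement on $f\in T$ observes $z_f$.

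On $\R^{2m}\times\R^{2m}$ define $\omega((x,p),(x',p')):=p^Tx'-x^Tp'$ and
\[
D(\Delta):=\begin{pmatrix}e^{-\alpha\Delta}I&\alpha^{-1}\sinh(\alpha\Delta)\Gamma\\0&e^{\alpha\Delta}I\end{pmatrix},
\qquad
\Theta_\xi(w)\chi:=\chi+w\,\omega(\xi,\chi)\,\xi.
\]
Both maps preserve $\omega$, and $\Theta_\xi(w)^{-1}=\Theta_\xi(-w)$. If $\Omega$ is a linear map preserving $\omega$, then
\begin{equation}\label{conj}
\Theta_{\lambda\Omega\xi}(w)=\Omega\,\Theta_\xi(\lambda^2w)\,\Omega^{-1}.
\end{equation}
Note that $\Theta_{(0,b)}(w)$ sends $(x,p)$ to $(x,p+wbb^Tx)$.

Consider exchanges $1,\dots,N$ on links $f_k\in T$, and a later time $t_*$. By Lemma~\ref{fraction} and (\ref{conj}), the conditional covariance of $z(t_*)$ is $R=UV^{-1}$, where
\begin{equation}\label{word}
\binom UV=\Theta_{\xi(f_N,t_*-t_N)}(w_N)\cdots\Theta_{\xi(f_1,t_*-t_1)}(w_1)\,D(t_*)\binom0I,
\qquad \xi(f,\Delta):=D(\Delta)\binom0{e_f}.
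\end{equation}
Formula (\ref{word}) also makes sense for arbitrary real weights and unordered real times. We call such data a \emph{formal schedule}. Formal schedules will serve only to show that a certain rational function is not identically zero.

\subsection{A family of covariances of full dimension}

\begin{lem}[Formal schedules]\label{formal}
Let $T'$ be a subtree of $T$ with $m'$ links. There is a formal schedule on $T'$ with $m'(m'+1)/2$ free weights, and all other data fixed, whose product of factors $\Theta$ is $(x,p)\mapsto(x,p+Kx)$. The map from the free weights to $K$ is a linear bijection onto the symmetric matrices supported on $T'\times T'$.
\end{lem}

\begin{proof}
Call $\xi(f,0)$ and $\xi(f,1)$, for $f\in T'$, the generators. Let $\mathcal H$ be the group generated by the maps $\Theta_\xi(w)$ with $\xi$ a generator and $w\in\R$. Each element of $\mathcal H$ is the product of a formal schedule on $T'$. Let $\mathcal O$ be the set of vectors $\lambda\Omega\xi$ with $\lambda\ne0$, $\Omega\in\mathcal H$ and $\xi$ a generator. It is invariant under $\mathcal H$, and by (\ref{conj}) we have $\Theta_\xi(w)\in\mathcal H$ for all $\xi\in\mathcal O$. Hence
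\begin{equation}\label{closure}
\xi,\chi\in\mathcal O,\quad\omega(\xi,\chi)\ne0\quad\Longrightarrow\quad\chi+\lambda\xi\in\mathcal O\ \text{ for all }\lambda\in\R.
\end{equation}

We have $\omega(\xi(f,0),\xi(g,1))=\alpha^{-1}\sinh(\alpha)\Gamma_{fg}$. As $T'$ is connected, the generators can be listed as $\xi_1,\dots,\xi_{2m'}$ so that each one after the first has nonzero product with an earlier one. The linear forms $\lambda_1$ and $\omega(\xi_r,\sum_{l<r}\lambda_l\xi_l)$, $r\ge2$, are then not identically zero. By repeated use of (\ref{closure}), $\sum_l\lambda_l\xi_l\in\mathcal O$ for all coefficient vectors outside their kernels.

Let $b\ne0$ be supported on $T'$, and put $\zeta:=(0,b)$. This vector lies in the span of the generators, and
\[
\omega\Big(\zeta,\sum_fb_f\,\xi(f,1)\Big)=\alpha^{-1}\sinh(\alpha)\,b^T\Gamma b\ne0.
\]
By avoiding finitely many affine hyperplanes, we can thus find $\xi$ in that span with $\xi\in\mathcal O$, $\zeta-\xi\in\mathcal O$ and $\omega(\xi,\zeta-\xi)=\omega(\xi,\zeta)\ne0$. Then $\zeta\in\mathcal O$ by (\ref{closure}).

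By (\ref{conj}), $\Theta_\zeta(w)$ is therefore the product of a formal schedule in which one weight is a nonzero multiple of $w$ and everything else is fixed. Concatenate these schedules over $b=e_f$ and $b=e_f+e_g$, for links $f$ and unordered pairs of distinct links $f,g$ in $T'$. The matrices $bb^T$ form a basis of the required space, and the lemma follows.
\end{proof}

We build a formal schedule in two phases, with $t_*=1$. Before any factor $\Theta$ is applied in (\ref{word}), $U$ is invertible and $VU^{-1}$ is a multiple of $\Gamma^{-1}$, hence symmetric. The map in Lemma~\ref{formal} adds $K$ to $VU^{-1}$.

In the first phase, apply the lemma on $T$, with fixed weights chosen so that $VU^{-1}$ becomes $\left(\begin{smallmatrix}2I&I\\I&2I\end{smallmatrix}\right)$. The blocks are indexed by $T_1$ and $T_2$. In the second phase, apply the lemma on $T_1$, and denote its free weights by $\theta\in\R^{d_*}$. End each phase with one exchange of weight zero on every link of its tree, in order of decreasing distance from $c$. These do not change the product, and they put all exchanges of the phase in the view of $c$.

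The $T_2\times T_2$ block of $R$ is now
\[
R_{22}=\big(2I-(2I+K(\theta))^{-1}\big)^{-1}=\tfrac23I-\tfrac19K(\theta)+O(\|\theta\|^2).
\]
So the Jacobian determinant of $\theta\mapsto R_{22}$ is nonzero at $\theta=0$.

Keep the sequence of links, and let all weights and times vary. Put $t_0:=0$ and $t_{N+1}:=t_*$. By (\ref{word}), this determinant is a rational function of the $w_k$ and of the numbers $e^{\alpha(t_k-t_{k-1})}$, $1\le k\le N+1$. We have shown that it is not identically zero. A nonzero polynomial cannot vanish on a product of infinite sets. The determinant is therefore nonzero at some point where every weight lies in $(0,\bar w)$ and every $t_k-t_{k-1}$ is a positive multiple of $h$.

This point is a true schedule satisfying Assumption~\ref{slotted}. Fix it, let only $\theta$ vary in a small cube around its value, and set all $y_k=0$. On this cube $\theta\mapsto R_{22}$ is a diffeomorphism onto its image. The nodes of $T_2$ other than $c$ take no part in the second phase, so their states at time $t_*$ do not depend on $\theta$.

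\subsection{Recovering the covariance from the outputs}

For links $f,g\in T_2$, continue the schedule inside $T_2$ as follows. A chain of exchanges leads from $c$ to $f$. At time $t_*+nh$, a measurement with weight $\bar w$ and value $1/\bar w$ is taken on $f$. A second chain leads on from $f$ and ends with an exchange on $g$ at time $t_*+2nh$. The exchanges in the two chains have weight and value zero. Each chain has at most $m<n$ links, so Assumption~\ref{slotted} can be met.

The endpoints of $g$ now have every exchange in their views. The difference of their exact outputs is the conditional mean of $z_g$, namely
\[
o_{fg}(\theta)=\frac{e^{-\alpha nh}R'_{gf}}{1+\bar wR'_{ff}},\qquad
R':=e^{-2\alpha nh}R+\frac{1-e^{-2\alpha nh}}{2\alpha}\Gamma.
\]
From $o_{ff}$ one recovers $R'_{ff}$, and then $R'_{gf}$ from $o_{fg}$, by smooth formulas. Hence $\theta\mapsto o(\theta)$ has injective derivative. After shrinking the cube, there is $\beta>0$ such that on it
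\begin{equation}\label{separate}
\|o(\theta)-o(\theta')\|_\infty\ge\beta\|\theta-\theta'\|_\infty.
\end{equation}

Suppose that a $\delta$-accurate protocol gives $c$ the same state at time $t_*$ for $\theta$ and $\theta'$. Then all nodes of $T_2$ have the same states in the two executions, and they produce the same outputs in each continuation. It follows that $\|o(\theta)-o(\theta')\|_\infty\le4\delta$. This conclusion holds even if the protocol is required to handle only positive weights: give the chains a small positive weight and let it tend to zero in the exact outputs. By (\ref{separate}), $\|\theta-\theta'\|_\infty\le4\delta/\beta$.

For $\delta=0$, the state of $c$ is thus an injective function on a cube in $\R^{d_*}$. If it is continuous, its dimension is at least $d_*$ by invariance of domain. For $\delta>0$, let $\lambda_0$ be the side of the cube. A grid of spacing $5\delta/\beta$ has at least $(\lambda_0\beta/5\delta)^{d_*}$ points in it, and they give distinct states. Taking logarithms proves part 2.\hfill$\blacksquare$

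\end{document}
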